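# A Short Proof of Linear Convergence for LiSSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Bullins and Hazan showed that each step of their stochastic Newton method, LiSSA, halves the distance to the optimum with high probability. Their proof approximates the inverse Hessian in spectral norm and relies on the matrix Bernstein inequality. We give a short, self-contained proof that uses neither the inverse Hessian nor matrix concentration. It rests on the fact that the noise in a step is a martingale with small increments when the samples are read from last to first. The same argument lowers the number of averaged estimators from quadratic to linear in the condition number and removes its dependence on the dimension.

## 1 Introduction

Newton's method converges quickly near an optimum, but forming and inverting the Hessian is too expensive for large learning problems. Consider the empirical risk

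$$f(x)=\frac1m\sum_{k=1}^m f_k(x),\qquad x\in\mathbb R^d,$$

with minimizer $x^*$. The algorithm LiSSA of Agarwal, Bullins and Hazan [ABH17] replaces the Newton step by the average of $S_1$ independent runs of a linear recursion. Each run uses $S_2$ sampled Hessian-vector products.

The main theorem of that paper [ABH17, Theorem 3.3] involves the condition number $\kappa$ of $f$ and the condition number $K\ge\kappa$ of its components. It states that, after a warm start, a step with

$$S_1=O\big(K^2\ln(d/\delta)\big),\qquad S_2\ge 2\kappa\ln(4\kappa)$$

halves the distance to $x^*$ with probability $1-\delta$. We give an elementary proof for the same algorithm and the same warm start. The proof happens to need smaller parameters.

**Theorem 1.1 (Informal).** *The guarantee above holds with $S_1=O(K\ln(1/\delta))$ and any $S_2\ge2\kappa$.*

Theorem 3.1 gives the formal statement.

### 1.1 Overview of Techniques

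The original proof treats a step as a random matrix applied to the gradient, and it has three stages:

1. It compares the mean of this matrix with the inverse Hessian by bounding the tail of a Neumann series.
2. It compares the matrix with its mean by the matrix Bernstein inequality, whose proof in [Tro12] rests on Lieb's concavity theorem.
3. It inserts both bounds into a perturbation analysis of Newton's method.

We work only with vectors, and we compare the step directly with the displacement $x_t-x^*$ that it should cancel. This takes two one-line identities.

*The mean*: The gap between the displacement and the mean of the recursion contracts by $1-1/\kappa$ per iteration, up to a Taylor remainder. This replaces the first and third stages.

*The noise*: The deviation from the mean is a sum with one term per sample. Each term depends only on its own sample and on later ones, so the sum is a martingale in reverse time. A vector form of Azuma's inequality, which we prove in a few lines, replaces the second stage.

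This also explains the smaller $S_1$. The original proof regards a run as a single random variable of size $K$. The squared increments of a run sum to $O(K)$, so its noise has size about $\sqrt K$.

### 1.2 Comparison with Related Work

The original argument is the only earlier proof of the theorem that we know of. Table 1 compares it with ours.

| | [ABH17] | Theorem 3.1 |
|---|---|---|
| Number of runs $S_1$ | $O(K^2\ln(d/\delta))$ | $128K\ln(6/\delta)$ |
| Length of a run $S_2$ | $2\kappa\ln(4\kappa)$ | $2\kappa$ |
| Step is compared with | the Newton step | $x_t-x^*$ |
| Tail bound used without proof | matrix Bernstein | Markov's inequality |

*Table 1: The two proofs.*

*Stochastic Newton Methods*: Mutný [Mut16] gives a simpler analysis of a variant of LiSSA without averaging. His linear rate holds in expectation and is slower than that of gradient descent, so it does not give the halving guarantee. The idea of measuring sampling error along a single vector, in place of matrix concentration, appears in Bollapragada, Byrd and Nocedal [BBN16]. They use it to analyze subsampled Newton methods in expectation.

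*LiSSA as a Linear Solver*: The inner recursion is stochastic gradient descent on a quadratic [ABH17, FLP+22]. Klochkov and Liu [KL24] use this to bound its bias and mean squared error. In our setting their variance bound is already linear in the condition number. However, a second moment bound yields an $S_1$ proportional to $1/\delta$, whereas the theorem requires $\ln(1/\delta)$.

*Random Matrix Products*: The closest technique is that of Kathuria, Mukherjee and Srivastava [KMS20]. They apply the matrix Freedman inequality to the Doob martingale of a product of independent matrices; see also [HNTW20]. Our decomposition (4) is that martingale for an affine recursion acting on a vector. Similar expansions are standard in linear stochastic approximation [DMN+21]. The vector Azuma inequality is also known, and the use of $\cosh$ in its proof follows Pinelis [Pin94]. Our contribution is the short route from these ideas to the LiSSA theorem.

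### 1.3 Organization of the Paper

Section 2 states the assumptions and proves the concentration lemma. Section 3 recalls the algorithm and proves the main theorem. Section 4, which the proof does not use, shows that the linear dependence of $S_1$ on $K$ is necessary.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm it induces.

### 2.1 Condition Numbers and Assumptions

Each $f_k$ is twice continuously differentiable and includes its share of the regularizer. We assume that $\nabla^2f$ is $M$-Lipschitz and that, for all $x$ and $k$,

$$\frac1K I\preceq\nabla^2f_k(x)\preceq I,\qquad \frac1\kappa I\preceq\nabla^2f(x). \tag{1}$$

The warm start radius is $r=1/(4\kappa M)$, with $r=\infty$ if $M=0$.

Our $\kappa$ and $K$ are the $\hat\kappa_l$ and $\hat\kappa_l^{\max}$ of [ABH17]. They are defined there as ratios of eigenvalues, and after scaling $f$ they are used in exactly the form (1); see the proof of Lemma 3.6 in that paper. Remark 3.4 below makes the scaling explicit.

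*Cost model*: As in [ABH17], a component gradient costs $O(d)$ and a component Hessian-vector product costs $O(d^2)$. For a generalized linear model (GLM) the component Hessians have the form $a\,vv^\top+\lambda I$, and the product costs $O(d)$.

### 2.2 Concentration for Vector Martingales

**Lemma 2.1 (Vector Azuma inequality, cf. [Pin94]).** *Let $D_1,\dots,D_N$ be martingale differences in $\mathbb R^d$ with $\|D_l\|\le c_l$ for constants $c_l$. For every $\theta>0$,*

$$\mathbf E\exp\Big(\theta\Big\|\sum_l D_l\Big\|\Big)\le2\exp\Big(\frac{\theta^2}2\sum_lc_l^2\Big).$$

*Proof.* By scaling we may take $\theta=1$. Let $v$ be a fixed vector of norm $a$, and let $D$ have mean zero and $\|D\|\le c$. Then

$$\|v+D\|^2\le a^2+c^2+2\langle v,D\rangle.$$

The right side lies in the interval $[(a-c)^2,(a+c)^2]$, and its mean is the midpoint. The function $\cosh\sqrt s=\sum_k s^k/(2k)!$ is increasing and convex for $s\ge0$. Bounding it by its chord over the interval gives

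$$\mathbf E\cosh\|v+D\|\le\frac{\cosh(a-c)+\cosh(a+c)}2=\cosh a\,\cosh c\le e^{c^2/2}\cosh\|v\|.$$

Apply this conditionally to each $D_l$, with $v$ the sum of the earlier differences, and finish with $e^s\le2\cosh s$. ∎

## 3 Linear Convergence of LiSSA

### 3.1 Algorithm

LiSSA first runs a first-order method until it reaches a point $x_1$ with $\|x_1-x^*\|\le r$. This is the phase of length $T_1$ in [ABH17], and we count steps from its end.

> **Algorithm 1: step $t$ of LiSSA [ABH17]**
>
> 1. Draw $H_{i,j}$, for $1\le i\le S_1$ and $1\le j\le S_2$, independently and uniformly from $\nabla^2f_1(x_t),\dots,\nabla^2f_m(x_t)$.
> 2. For each run $i$, set $X_{i,0}=\nabla f(x_t)$ and
> $$X_{i,j}=\nabla f(x_t)+(I-H_{i,j})X_{i,j-1},\qquad j=1,\dots,S_2.$$
> 3. Set $x_{t+1}=x_t-\frac1{S_1}\sum_iX_{i,S_2}$.

### 3.2 Main Theorem

**Theorem 3.1.** *Under the assumptions of Section 2.1, let $\|x_1-x^*\|\le r$ and $\delta\in(0,1)$. Suppose that*

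$$S_1\ge128K\ln(6/\delta),\qquad S_2\ge2\kappa.$$

*(a) For every $t\ge1$, with probability at least $1-\delta$,*

$$\|x_{t+1}-x^*\|\le\frac{\|x_t-x^*\|}2.$$

*(b) With probability at least $1-\delta$, the bound $\|x_{t+1}-x^*\|\le2^{-t}\|x_1-x^*\|$ holds for all $t\ge1$ simultaneously.*

*(c) A step takes time $O(md+S_1S_2d^2)$, and time $O(md+S_1S_2d)$ for a GLM.*

Since $K\ge1$ and $\ln(4\kappa)\ge1$, the parameters of [ABH17, Theorem 3.3] are admissible, and parts (a) and (c) give that theorem. To have (a) at each of $T$ steps simultaneously, replace $\delta$ by $\delta/T$.

By (1) we have $f(x)-f(x^*)\le\frac12\|x-x^*\|^2$. Parts (b) and (c) with the smallest admissible parameters therefore give the following strengthening of [ABH17, Corollary 3.4].

**Corollary 3.2.** *For a GLM, with probability at least $1-\delta$, LiSSA reaches $f(x_t)\le f(x^*)+\varepsilon$ in time $O\big((m+K\kappa\ln(6/\delta))\,d\ln(1/\varepsilon)\big)$ as $\varepsilon\to0$.*

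The theorem follows from a bound on a single step. Define

$$R_t=\frac{2\|x_{t+1}-x^*\|}{\|x_t-x^*\|},$$

so that step $t$ halves the distance exactly when $R_t\le1$. If $x_t=x^*$, the algorithm does not move and we set $R_t=0$.

**Lemma 3.3.** *Fix $x_t$ with $\|x_t-x^*\|\le r$. Let $S_2\ge2\kappa$ and $p=S_1/(32K)$. Then $\mathbf E\,R_t^p\le2e^{-p/4}$.*

*Proof of Theorem 3.1.* Put $\eta=2e^{-p/4}$, so that $\eta\le\delta/3$. Let $G_t$ be the event that $x_1,\dots,x_t$ all lie within distance $r$ of $x^*$. Applying Lemma 3.3 conditionally at steps $t,t-1,\dots,1$ gives

$$\mathbf E\big[\mathbf 1_{G_t}(R_1\cdots R_t)^p\big]\le\eta^t.$$

If the bound in (b) first fails at step $t$, then $G_t$ holds and $R_1\cdots R_t>1$. By Markov's inequality, the probability that it ever fails is at most $\sum_{t\ge1}\eta^t\le2\eta$. This proves (b).

In particular, $G_t$ fails with probability at most $2\eta$. Lemma 3.3 and Markov's inequality also give $\Pr(G_t\text{ and }R_t>1)\le\eta$. Hence $\Pr(R_t>1)\le3\eta\le\delta$, which is (a).

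For (c), a step computes one full gradient and $S_1S_2$ Hessian-vector products. ∎

It remains to prove the lemma.

*Proof of Lemma 3.3.* We may assume that $\Delta=\|x_t-x^*\|$ is positive. Write

$$n=S_2,\qquad H=\nabla^2f(x_t),\qquad u=\frac{x_t-x^*}\Delta,\qquad g=\frac{\nabla f(x_t)}\Delta,\qquad Y_{i,j}=\frac{X_{i,j}}\Delta.$$

Since $\nabla f(x^*)=0$, we have $g=\int_0^1\nabla^2f(x_t-s\Delta u)\,u\,ds$. The Lipschitz bound then gives

$$\|Hu-g\|\le\frac{M\Delta}2\le\frac1{8\kappa}. \tag{2}$$

*The mean*: Run the recursion without noise, setting $\mu_{-1}=0$ and $\mu_j=g+(I-H)\mu_{j-1}$. Then

$$u-\mu_j=(I-H)(u-\mu_{j-1})+(Hu-g).$$

We have $\|u-\mu_{-1}\|=1$ and $\|I-H\|\le1-1/\kappa$. By (2) and induction,

$$\|u-\mu_j\|\le\frac18+\frac78\Big(1-\frac1\kappa\Big)^{j+1}.$$

Since $n\ge2\kappa$ and $e^2>7$, it follows that

$$\|\mu_j\|\le2\ \text{ for all }j,\qquad\|u-\mu_n\|\le\frac14. \tag{3}$$

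*The noise*: We have $Y_{i,0}=\mu_0$, and subtracting the two recursions gives

$$Y_{i,j}-\mu_j=(I-H_{i,j})(Y_{i,j-1}-\mu_{j-1})+(H-H_{i,j})\mu_{j-1}.$$

Unrolling this identity, the noise $Z=\frac1{S_1}\sum_iY_{i,n}-\mu_n$ equals

$$Z=\sum_{i=1}^{S_1}\sum_{j=1}^nD_{i,j},\qquad D_{i,j}=\frac1{S_1}(I-H_{i,n})\cdots(I-H_{i,j+1})\,(H-H_{i,j})\,\mu_{j-1}, \tag{4}$$

where an empty product is $I$.

Reveal the samples one run at a time, and within a run in the order $j=n,n-1,\dots,1$. When $H_{i,j}$ is revealed, the factors to the left of $H-H_{i,j}$ are already known, and $\mu_{j-1}$ is deterministic. Since $H_{i,j}$ is independent of the samples revealed so far and has mean $H$, the $D_{i,j}$ are martingale differences in this order.

Both $H$ and $H_{i,j}$ lie between $0$ and $I$, so $\|H-H_{i,j}\|\le1$. By (1) and (3),

$$\|D_{i,j}\|\le c_{i,j}:=\frac2{S_1}\Big(1-\frac1K\Big)^{n-j},\qquad\sum_{i,j}c_{i,j}^2\le\frac4{S_1}\sum_{l\ge0}\Big(1-\frac1K\Big)^l=\frac{4K}{S_1}.$$

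*Conclusion*: By (3), $R_t=2\|u-\mu_n-Z\|\le\frac12+2\|Z\|$. We use $R_t\le e^{R_t-1}$ and then Lemma 2.1 with $\theta=2p$ to obtain

$$\mathbf E\,R_t^p\le e^{-p/2}\,\mathbf E\,e^{2p\|Z\|}\le2\exp\Big(-\frac p2+\frac{8Kp^2}{S_1}\Big)=2e^{-p/4}.\qquad∎$$

**Remark 3.4 (Scaling).** Let $\beta(x)=\max_k\|\nabla^2f_k(x)\|$. The ratios defined in [ABH17] are

$$\hat\kappa_l=\max_x\frac{\beta(x)}{\lambda_{\min}(\nabla^2f(x))},\qquad\hat\kappa_l^{\max}=\max_x\frac{\beta(x)}{\min_k\lambda_{\min}(\nabla^2f_k(x))}.$$

They yield (1) wherever $\beta(x)=1$, and the original proof uses them in this way. Some such normalization is necessary. For $m=d=1$ and $f(x)=ax^2/2$ with $a$ small, both ratios equal $1$, yet a step only multiplies $x$ by $(1-a)^{S_2+1}$.

When $\beta$ varies, one can enforce the normalization by applying step $t$ to $f/\beta(x_t)$. Lemma 3.3 uses (1) only at $x_t$. It therefore applies with $K=\hat\kappa_l^{\max}$, with $\kappa=\beta(x_t)/\lambda_{\min}(\nabla^2f(x_t))\le\hat\kappa_l$, and with Lipschitz constant $M/\beta(x_t)$. The radius it requires is $\lambda_{\min}(\nabla^2f(x_t))/(4M)$. So for $\alpha$-strongly convex $f$, Theorem 3.1 holds for the rescaled steps with the two ratios as defined above and $r=\alpha/(4M)$.

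## 4 A Lower Bound on the Number of Runs

On the basis of their experiments, Agarwal, Bullins and Hazan conjectured that $S_1=O(1)$ suffices. For the halving guarantee, the following example shows that $S_1$ must grow linearly with $K$. It does not rule out a constant $S_1$ for other measures of progress, such as the function value.

**Proposition 4.1.** *Let $K,S_1,S_2$ be positive integers with $S_1<K/64$ and $S_2\ge K$. There is a ridge regression problem satisfying (1) with $\kappa=K$ and $M=0$, and a point $x_1$, such that $\|x_2-x^*\|>\frac12\|x_1-x^*\|$ with probability at least $0.99$.*

*Proof.* Let $q=1-1/K$ and $N=100(S_1S_2)^2$, and let $b_0,\dots,b_N$ be the standard basis of $\mathbb R^{N+1}$. For each of the $2N$ vectors $v=(b_0\pm b_l)/\sqrt2$ with $1\le l\le N$, take the component

$$f_v(x)=\frac q2\langle v,x\rangle^2+\frac1{2K}\|x\|^2.$$

Then (1) holds, $x^*=0$, and $I-\nabla^2f_v=q(I-vv^\top)$. At $x_1=b_0$ the gradient is $\gamma b_0$, where $\gamma=q/2+1/K\ge\frac12$.

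With probability at least $0.99$ the $S_1S_2$ sampled indices $l$ are distinct. Assume this, fix a run $i$, and let $y_j$ be coordinate $0$ of $X_{i,j}$. When iteration $j$ samples the index $l$, coordinate $l$ is still zero. Hence $y_0=\gamma$ and $y_j=\gamma+qy_{j-1}/2$, so every $y_j$ is at least $\frac12$.

The same iteration sets coordinate $l$ to $\mp qy_{j-1}/2$, and each later iteration multiplies that coordinate by $q$. Thus each of the last $K$ iterations leaves a coordinate of $X_{i,S_2}$ of magnitude at least $q^K/4\ge1/16$. The other runs vanish in these coordinates. So $x_2$ has $KS_1$ coordinates of magnitude at least $1/(16S_1)$, and

$$\|x_2\|^2\ge\frac K{256S_1}>\frac14.\qquad∎$$
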